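\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}\newcommand{\sF}{\mathscr F}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cW}{\mathcal W}\newcommand{\cY}{\mathcal Y}
\newcommand{\e}{\varepsilon}\newcommand{\vs}{\varsigma}\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
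\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large Long-Time Asymptotics of Controlled Conditional Mean-field FBSDEs: A Minimax Growth Rate and a Hartree-Type Logarithmic Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the optimal cost of conditional mean-field forward-backward control systems as the horizon $T$ tends to infinity, for Lipschitz drivers that do not depend on $Y$. For dissipative systems with regime switching, and with no convexity assumption, the cost per unit time converges. The limit is the smallest possible maximum of two costs, that of a fully insured agent and that of a free rider. We then find the next term for smooth elliptic models on the torus with a separated driver, a convex scalar interaction in the cost and a nondegenerate turnpike. Here either the interaction is affine or there is a single regime. This term is of order $\log T$, and its normalized coefficient is $\frac12$, $\frac12\cE+\frac14$ or $\cE$ according to the phase, where $\cE$ is the ground state energy of a Hartree functional on the half-line. The number $\cE$ equals $\frac32$ for affine interactions and can take any larger value for nonlinear ones. In these torus models, when the diffusion is uncontrolled, every feedback control loses an amount proportional to $T$.

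\medskip
\noindent{\bf Key words:} Conditional mean-field FBSDE, regime switching, ergodic control, turnpike, logarithmic correction, Hartree functional.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49N80.

\section{Introduction}

Let $(\Omega,\sF,\PP)$ carry a $d$-dimensional Brownian motion $W$ and an independent irreducible Markov chain $\alpha$ on $\mathcal I=\{1,\dots,I\}$, with generator $(\lambda_{ij})$ and $\alpha(0)=i_0$. We write $\mathbb F=(\sF_t)$ and $\mathbb F^\alpha=(\sF^\alpha_t)$ for the augmented filtrations of $(W,\alpha)$ and of $\alpha$. Let $M=(M_j)_{j\in\mathcal I}$, where $M_j$ is the compensated number of jumps of $\alpha$ into $j$. We consider the control system
\begin{equation}\label{sde}
\left\{\begin{aligned}
dX(t)&=b(X(t),\mu^v(t),v(t),\alpha(t-))dt+\sigma(X(t),\mu^v(t),v(t),\alpha(t-))dW(t),\\
X(0)&=x_0\in\R^n,\qquad \mu^v(t)=\mathrm{Law}(X(t)\,|\,\sF^\alpha_t),
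\end{aligned}\right.
\end{equation}
and
\begin{equation}\label{bsde}
\left\{\begin{aligned}
-dY(t)&=f(X(t),\mu^v(t),Z(t),K(t),v(t),\alpha(t-))dt-Z(t)dW(t)-K(t)dM(t),\\
Y(T)&=0.
\end{aligned}\right.
\end{equation}
The cost is $J_T(v)=Y(0)$, and $J_T^*=\inf_vJ_T(v)$. Our aim is to describe $J_T^*$, and the controls that nearly attain it, when $T$ is large.

The process $X$ describes one member of a large population whose members have independent noises and share the regime $\alpha$; see Nguyen, Yin and Hoang \cite{NYH}. A planner prescribes the same rule to all of them. Each member evaluates the outcome recursively, in the sense of Duffie and Epstein \cite{DE}. For instance, a term $\kappa|z|$ in the driver expresses aversion to ambiguity about the member's own noise, as in Chen and Epstein \cite{CE}.

Let us recall what is known. On a fixed horizon, the global maximum principle of Peng \cite{Peng} was carried to recursive costs by Hu \cite{Hu}, and to conditional mean-field systems with switching by Nguyen, Yin and Nguyen \cite{NYN}. Hao, Wen and Xiong \cite{HWX} formulated the problem with both features, and their paper is our starting point. Related finite-horizon problems are treated in \cite{DL,DTT,Huang,WWX}. Zhang \cite{Zhang} obtained a dynamic programming principle when the backward equation is driven by the common noise alone.

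The long-time behavior is understood when one of the two features is absent. Without the mean field it is governed by an ergodic BSDE; see Fuhrman, Hu and Tessitore \cite{FHT} and Hu, Madec and Richou \cite{HMR}. For additive mean-field costs, see Fuhrman and Rud\`a \cite{FR} and, for linear-quadratic turnpikes, Bayraktar and Jian \cite{BJ}. The typical conclusion in both theories is that $J_T^*=\Lambda T+O(1)$, where $\Lambda$ comes from a stationary Bellman equation.

When both features are present, the optimality condition weighs an agent's own cost by the adjoint $\Gamma$ of the backward equation, which is an exponential martingale. It weighs his effect on the others by a population average. So $\Gamma$ cannot be cancelled (see Remark \ref{rem:mp}), and the optimal control remembers the past. We show that this changes the long-time theory in three respects.

\begin{enumerate}
\item[(i)] \emph{The growth rate.} Let $A_T(v)$ be an agent's cost if the agents could insure each other by transfers. Let $B_T(v)$ be the best cost of a free rider in a population that follows $v$. The model offers neither transfers nor a right to deviate. Nevertheless, for dissipative dynamics and Lipschitz drivers satisfying the usual comparison condition,
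\[
J_T^*=\inf_v\max\{A_T(v),B_T(v)\}+o(T),
\]
and $J_T^*/T$ converges (Theorem \ref{th1}). In particular, a small aversion to ambiguity costs nothing per unit time whenever the additive optimum leaves a gain of order $T$ to a free rider (Corollary \ref{cor}).

\item[(ii)] \emph{The second term.} For the nonlinear models on the torus described in Assumptions 3--4, $J_T^*-\Lambda T$ is asymptotic to an explicit multiple of $\log T$ (Theorem \ref{th2}). For affine interactions, with any number of regimes, the normalized coefficient is $\frac12$, $1$ or $\frac32$. For convex interactions and one regime, the last two numbers are replaced by quantities that vary continuously with the interaction, through a Hartree ground state.

\item[(iii)] \emph{Feedback controls.} In the same models, nearly optimal controls stay close to one stationary feedback. Yet, if the diffusion is uncontrolled, every feedback of the time, the state, the conditional law and the regime loses at least $cT$ (Theorem \ref{th3}).
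\end{enumerate}

To our knowledge these results are new. Several of the tools are borrowed. Replacing transfers by a statistical test on a long record goes back to Radner \cite{Radner}; see also Jackson and Sonnenschein \cite{JS}. The use of $Y$ as a forward state controlled by $Z$ appears in Sannikov \cite{San} and Yong \cite{Yong}. We average with perturbed test functions, as in Kushner \cite{Kus}. Logarithmic losses caused by a terminal budget are known in revenue management \cite{Jasin}. The number $\frac32$ has the same origin as in Bramson's correction \cite{Bra}, namely a path that must stay positive, and the linear eigenvalue problem behind $\cE$ is that of Breiman's square-root boundary \cite{Bre}.

Section 2 states the main results. Sections 3 and 4 establish the terms of order $T$ and $\log T$. Section 5 treats a linear-quadratic model and Section 6 treats feedback controls. Section 7 contains concluding remarks, and auxiliary proofs are in the Appendix.

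\section{Main result}

Let $V\subset\R^m$ be a nonempty Borel set. The letters $C,c$ denote positive constants that do not depend on $T$, and $W_2$ is the Wasserstein distance.

\begin{definition}
An admissible control is an $\mathbb F$-progressively measurable process with values in $V$.
\end{definition}

All coefficients are Borel. We fix $\kappa,\kappa_1\ge0$ and $\kappa_2\in[0,1)$.

\medskip\noindent{\bf Assumption 1.} The functions $b,\sigma$ are Lipschitz in $(x,\mu)$ and bounded at $(0,\delta_0)$, uniformly in $(v,i)$. There are $c_1>c_2\ge0$ such that, for $|\theta|\le\kappa$,
\begin{equation}\label{diss}
2\langle x-x',\,b-b'+(\sigma-\sigma')\theta\rangle+|\sigma-\sigma'|^2\le-c_1|x-x'|^2+c_2W_2^2(\mu,\mu').
\end{equation}
Here $b,\sigma$ are evaluated at $(x,\mu,v,i)$ and $b',\sigma'$ at $(x',\mu',v,i)$.

\medskip\noindent{\bf Assumption 2.} The driver $f$ is uniformly Lipschitz in $(x,\mu)$, and $f(0,\delta_0,0,0,v,i)$ is bounded. With the other arguments fixed,
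\[
f(z,k)-f(z',k')\le\kappa|z-z'|+\sum_{j\ne i}\lambda_{ij}\big(\kappa_1(k_j-k_j')^++\kappa_2(k_j-k_j')^-\big).
\]

The usual contraction arguments give unique square integrable solutions of \eqref{sde}--\eqref{bsde}. For admissible $u,v$ and $\Phi\in L^2(\sF_T)$, solve the two equations with the control $u$, the flow frozen at $\mu^v$, and the terminal value $\Phi$. Denote the resulting $Y(0)$ by $\cY_T(u,v;\Phi)$. The \emph{insured cost} and the \emph{free rider's cost} are
\begin{align*}
A_T(v)&=\inf\big\{\cY_T(v,v;\Phi):\ \Phi\in L^\infty(\sF_T),\ \E[\Phi|\sF^\alpha_T]=0\big\}\in[-\infty,\infty),\\
B_T(v)&=\inf_u\cY_T(u,v;0).
\end{align*}

\begin{theorem}\label{th1}
Under Assumptions 1--2 the finite limit $\Lambda=\lim_{T\to\infty}J_T^*/T$ exists. With the convention $0\cdot(-\infty)=0$,
\[
\Lambda=\lim_{T\to\infty}\frac1T\inf_v\max\{A_T(v),B_T(v)\}
=\lim_{T\to\infty}\frac1T\max_{p\in[0,1]}\inf_v\big\{pA_T(v)+(1-p)B_T(v)\big\}.
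\]
If $f$ does not depend on $k$, then $A_T(v)=\E\int_0^T\inf_zf(X,\mu^v,z,v,\alpha)dt$.
\end{theorem}

\begin{corollary}\label{cor}
Let $f^\e=l(x,\mu,v,i)+\e g(z)$ for $0\le\e\le\kappa$, where $\kappa>0$ and $g\ge0$ is $1$-Lipschitz with $g(0)=0$. Let Assumptions 1--2 hold. Suppose that for some $\delta>0$, $T_n\to\infty$ and controls $v_n$,
\[
J^0_{T_n}(v_n)=\Lambda^0T_n+o(T_n),\qquad B^0_{T_n}(v_n)\le(\Lambda^0-\delta)T_n.
\]
Then $\Lambda^\e=\Lambda^0$ for all sufficiently small $\e>0$.
\end{corollary}

For the second term we replace dissipativity by ellipticity on the torus $\mathbb T^n$.

\medskip\noindent{\bf Assumption 3.} The state space is $\mathbb T^n$ and $V$ is compact. The coefficients $b,\sigma$ do not depend on $\mu$, the matrix $\sigma\sigma^\top$ is positive definite, and
\[
f=l(x,v,i)+F\Big(\int\varphi(x',i)\mu(dx')\Big)+g(z).
\]
The functions $b,\sigma,l,\varphi$ are smooth in $(x,v)$, and $F:\R\to\R$ is convex and $C^2$. The function $g$ is convex and Lipschitz, with $g(z)>g(0)=0$ for $z\ne0$. Either $F$ is affine or $I=1$.

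\medskip
Let $\cA^vh=b\cdot\nabla h+\frac12\mathrm{tr}(\sigma\sigma^\top\nabla^2h)+\sum_j\lambda_{ij}h(\cdot,j)$. We use the following classical consequences of Doeblin's condition and Schauder's estimates (see \cite{BLP,YZ}). Under a Lipschitz feedback, $(X,\alpha)$ has a unique invariant law, this law has full support, and the Poisson equation with a centered Lipschitz source has a $C^2$ solution. For a smooth feedback $v^*$, write $\cA^*$, $\cP_t$ and $\langle\cdot\rangle$ for the generator, the semigroup and the invariant mean. If $h$ is smooth, then $\cP_th\to\langle h\rangle$ exponentially fast in every $C^j$ norm, and
\[
w_h:=\int_0^\infty(\cP_th-\langle h\rangle)dt\quad\text{solves}\quad\cA^*w_h=\langle h\rangle-h.
\]
Given such a $v^*$, put $l^*(x,i)=l(x,v^*(x,i),i)$, $a=\langle l^*\rangle$ and $m^*=\langle\varphi\rangle$. Define the following functions of $(x,v,i)$:
\[
D=a-l-\cA^vw_{l^*},\qquad \tilde D=\varphi-m^*+\cA^vw_\varphi,\qquad\zeta=\sigma^\top\nabla w_{l^*}.
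\]
The first two vanish at $v=v^*(x,i)$.

\medskip\noindent{\bf Assumption 4.}
(i) There are $\beta\in\R$, a $C^2$ function $w$ with $\nabla w\not\equiv0$, and a Lipschitz feedback $v^\circ$ that attains the minimum in
\begin{equation}\label{selfish}
\min_{v\in V}\big\{\cA^vw+l+g(\sigma^\top\nabla w)\big\}=\beta.
\end{equation}
(ii) There are $p\in(0,1]$ and a smooth feedback $v^*$ with values in the interior of $V$ such that
\begin{equation}\label{gap}
G:=F'(m^*)\tilde D-pD\ge c|v-v^*(x,i)|^2,\qquad a\ge\beta,\qquad(1-p)(a-\beta)=0.
\end{equation}
(iii) Let $\zeta^*$ and $c_*$ be the values of $\zeta$ and of $D_v^\top G_{vv}^{-1}D_v$ at $v=v^*(x,i)$, where subscripts denote derivatives in $v$. The numbers $\vs^2=\langle|\zeta^*|^2\rangle$ and $\chi=\langle c_*\rangle$ are positive.

\begin{remark}
Equation \eqref{selfish} is the ergodic Bellman equation of the free rider. The first condition in \eqref{gap} says that $v^*$ is the nondegenerate minimizer in the Bellman equation of the \emph{additive} cost $pl+F'(m^*)\varphi$. The other two are the first-order conditions for the weight $p$ in the formula of Theorem \ref{th1}. Since $G_v=0$ at $v^*$, we have
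\begin{equation}\label{prop}
F'(m^*)\tilde D_v=pD_v\quad\text{at }v=v^*,
\end{equation}
and so $F'(m^*)\ne0$.
\end{remark}

Define the coupling constant and the Hartree functional by
\[
\vt=\frac{p^2\chi F''(m^*)}{F'(m^*)^2},\qquad
\cH(\psi)=\int|\psi'|^2d\xi+\frac14\int\xi^2\psi^2d\xi+\frac\vt4\Big(\int\xi\psi^2d\xi\Big)^2,
\]
and let
\[
\cE(\vt)=\inf\big\{\cH(\psi):\ \psi\in H^1_0(0,\infty),\ \|\psi\|_{L^2}=1\big\}.
\]

\begin{theorem}\label{th2}
Let Assumptions 3--4 hold and put $\Lambda=a+F(m^*)$. Then
\[
J_T^*=\Lambda T+\Theta\,\frac{\vs^2}{\chi}\log T+o(\log T),\qquad
\Theta=\begin{cases}\frac12,&a>\beta,\\[2pt]\frac12\cE(\vt)+\frac14,&a=\beta,\ p=1,\\[2pt]\cE(\vt),&a=\beta,\ p<1.\end{cases}
\]
Moreover, every admissible control satisfies the turnpike inequality
\begin{equation}\label{turnpike}
J_T(v)\ge\Lambda T+c\,\E\int_0^T|v(t)-v^*(X(t),\alpha(t))|^2dt-C.
\end{equation}
\end{theorem}

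\begin{remark}
The first odd Hermite function gives $\cE(0)=\frac32$. The function $\cE$ is concave, continuous and increasing. Hardy's and Jensen's inequalities give $\int|\psi'|^2\ge\frac14(\int\xi\psi^2)^{-2}$, hence $\cE(\vt)\ge\frac12\sqrt\vt$. Section \ref{sec:ex} shows that each of the three cases occurs with every $\vt\ge0$.
\end{remark}

\section{First-order expansion}

Assumptions 1--2 hold in this section. Let $\cQ$ be the set of measures obtained from $\PP$ by giving $W$ a predictable drift $\theta$ with $|\theta|\le\kappa$, and multiplying the jump rates of $\alpha$ by predictable factors in $[1-\kappa_2,1+\kappa_1]$. We write $\E^\alpha,\PP^\alpha$ for conditioning on the whole path of $\alpha$. Under $\PP^\alpha$, $W$ is still a Brownian motion and $\mu^v(t)$ is the law of the state at time $t$.

\begin{lemma}\label{mom}
Let $X$ be the state with a control $u$ and a frozen flow $\mu^v$. Let $t_0$ be an $\mathbb F^\alpha$-stopping time and $E\in\sF_{t_0}$. Uniformly in $u,v,t$ and $\QQ\in\cQ$,
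\begin{gather*}
\E^\alpha|X(t)|^2\le C,\qquad \E^{\QQ}\sup_{t\le s\le t+1}|X(s)|^2\le C,\\
\E^\alpha[|X(t)|^2\one_E]\le Ce^{-c(t-t_0)}+C\PP^\alpha(E)\quad\text{on }\{t\ge t_0\}.
\end{gather*}
\end{lemma}

\begin{proof}
Take $(x',\mu')=(0,\delta_0)$ in \eqref{diss}. Young's inequality gives, for every $\e>0$,
\[
2\langle x,b+\sigma\theta\rangle+|\sigma|^2\le-(c_1-\e)|x|^2+(c_2+\e)W_2^2(\mu,\delta_0)+C_\e.
\]
It\^o's formula under $\PP^\alpha$, with $u=v$, shows that $W_2(\mu^v(t),\delta_0)\le C$. The right side above is then at most $C-c|x|^2$. The three bounds follow from the inequalities of Gronwall and Burkholder--Davis--Gundy.
\end{proof}

For $R\ge1$, let $\mathcal C_R$ be the convex hull of the pairs $(\bar A,\bar B)\in\R^2$ such that $A_R(v)<\bar AR$ and $B_R(v)<\bar BR$ for some $v$. Lemmas \ref{mom} and \ref{basic} give $|\cY_R(u,v;0)|\le CR$. Hence $\bar B\ge-C$ on $\mathcal C_R$.

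\begin{proposition}\label{block}
There is $C$, independent of $R$, such that for every $(\bar A,\bar B)\in\mathcal C_R$,
\[
\limsup_{T\to\infty}J_T^*/T\le\max\{\bar A,\bar B\}+CR^{-1/2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the control.} Write $(\bar A,\bar B)$ as a finite convex combination of pairs $(\bar A_r,\bar B_r)$. For each $r$ there are controls $v^r,u^r$ on $[0,R]$ and a bounded, conditionally centered $\Phi^r$ with
\[
\cY_R(v^r,v^r;\Phi^r)\le\bar A_rR,\qquad\cY_R(u^r,v^r;0)\le\bar B_rR.
\]
Fix a deterministic sequence $r(1),r(2),\dots$ whose limiting frequencies are the weights of the combination. Put $H=\max_r\|\Phi^r\|_\infty$.

Let $t_1=0$ and $t_{k+1}=\inf\{t\ge t_k+R:\alpha(t)=i_0\}$. We call $[t_k,t_k+R)$ the $k$th block. Let $N\le T/R$ be the number of blocks contained in $[0,T]$. On each block the shifted pair $(W(t_k+\cdot)-W(t_k),\alpha(t_k+\cdot))$ is a copy of $(W,\alpha)$, independent of $\sF_{t_k}$. Evaluate $v^{r(k)}$, $u^{r(k)}$, $\Phi^{r(k)}$, and the state and flow of $v^{r(k)}$, on this copy. Denote the results by $v_k,u_k,\Phi_k,X_k,\mu_k$.

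Under $\PP^\alpha$ the $\Phi_k$ are independent and centered. Let $\nu$ be the first $k$ with $\Phi_1+\dots+\Phi_k<-T^{2/3}$. Kolmogorov's inequality gives
\begin{equation}\label{kolm}
\PP^\alpha(\nu\le N)\le\e_T:=H^2T^{-1/3}.
\end{equation}
On a block $k\le N$, set $v=v_k$ if $k\le\nu$ and $v=u_k$ if $k>\nu$. On the remaining set $\mathcal G\subset[0,T]$, let $v$ be a fixed element of $V$. Since $E_k:=\{k\le\nu\}\in\sF_{t_k}$, this control is admissible. Thus an agent is allowed to free ride once the insurance owed to him becomes too large. Let $X$ and $\mu$ be the state and flow of $v$.

\emph{Step 2: the flow hardly changes.} On block $k$ put $\Delta(t)=\E^\alpha[|X(t)-X_k(t)|^2\one_{E_k}]$. By Lemma \ref{mom} and \eqref{kolm},
\[
W_2^2(\mu(t),\mu_k(t))\le\Delta(t)+Ce^{-c(t-t_k)}+C\e_T.
\]
On $E_k$ the two states use the same control, so \eqref{diss} gives $\Delta'\le-c_1\Delta+c_2W_2^2(\mu,\mu_k)$. As $c_1>c_2$, we obtain
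\begin{equation}\label{flow}
W_2^2(\mu(t),\mu_k(t))\le Ce^{-c(t-t_k)}+C\e_T.
\end{equation}

Let $\tilde X$ be the state that restarts from $x_0$ at $t_k$, with the control $v$ and the flow $\mu_k$. Apply \eqref{diss} under $\QQ\in\cQ$ and use \eqref{flow}. This gives
\[
\E^{\QQ}\Big[\int_{t_k}^{t_k+R}\big(|X-\tilde X|+W_2(\mu,\mu_k)\big)dt\,\Big|\,\sF_{t_k}\Big]\le C(1+|X(t_k)|)+CR\sqrt{\e_T}.
\]
Each interval $[j,j+1)$ contains at most one $t_k$, so $\E^{\QQ}\sum_{k\le N}|X(t_k)|^2\le CT$. By the Cauchy--Schwarz inequality, uniformly in $\QQ$,
\begin{equation}\label{err}
\E^{\QQ}\sum_{k\le N}\int_{t_k}^{t_k+R}\big(|X-\tilde X|+W_2(\mu,\mu_k)\big)dt\le CTR^{-1/2}+o(T).
\end{equation}
The waiting times for $i_0$ have uniformly bounded conditional means under all $\QQ\in\cQ$. Therefore
\begin{equation}\label{gaps}
\E^{\QQ}|\mathcal G|\le CT/R+CR,\qquad\E^{\QQ}\int_{\mathcal G}(1+|X|)dt\le CTR^{-1/2}+o(T).
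\end{equation}

\emph{Step 3: the cost.} On block $k$, let $(\tilde Z,\tilde K)$ be the shifted integrands of the BSDE defining $\cY_R(v^{r(k)},v^{r(k)};\Phi^{r(k)})$ if $k\le\nu$, and of the BSDE defining $\cY_R(u^{r(k)},v^{r(k)};0)$ if $k>\nu$. Set them equal to zero on $\mathcal G$. Summing these equations gives, almost surely,
\begin{align*}
&\sum_{k\le N}\int_{t_k}^{t_k+R}\big(f(\tilde X,\mu_k,\tilde Z,\tilde K,v,\alpha)dt-\tilde ZdW-\tilde KdM\big)\\
&\qquad\le\sum_{k\le\nu\wedge N}(\bar A_{r(k)}R-\Phi_k)+\sum_{\nu<k\le N}\bar B_{r(k)}R\ \le\ NR\max\{\bar A,\bar B\}+o(T).
\end{align*}
The term $o(T)$ is deterministic, because $-\sum_{k\le\nu\wedge N}\Phi_k\le T^{2/3}+H$. Also $NR=T-|\mathcal G|$ and $\max\{\bar A,\bar B\}\ge-C$. We conclude by Lemma \ref{basic} with $(\tilde Z,\tilde K)$, the Lipschitz property of $f$, \eqref{err} and \eqref{gaps}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
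Let $\Lambda_R$ be the infimum of $\max\{\bar A,\bar B\}$ over $\mathcal C_R$. The choices $\Phi=0$ and $u=v$ show that
\[
-C\le\Lambda_R\le\frac1R\inf_v\max\{A_R(v),B_R(v)\}\le\frac{J_R^*}R\le C.
\]
By Proposition \ref{block}, $\limsup J_T^*/T\le\liminf\Lambda_R$. So the three middle quantities have a common limit. Separating the convex set $\mathcal C_R$ from the quadrant $(-\infty,\Lambda_R)^2$ gives
\[
R\Lambda_R=\max_{p\in[0,1]}\inf_v\{pA_R(v)+(1-p)B_R(v)\}.
\]

Suppose now that $f$ does not depend on $k$. Taking expectations in the BSDE gives $A_T(v)\ge\E\int_0^T\inf_zf\,dt$. Conversely, let $Z$ be bounded and predictable, and put
\[
\Xi=\int_0^Tf(X,\mu^v,Z,v,\alpha)dt-\int_0^TZdW,\qquad\Phi=\E[\Xi|\sF_T^\alpha]-\Xi.
\]
Since $\mathbb F^\alpha$-martingales are integrals against $M$, we have $\cY_T(v,v;\Phi)=\E\,\Xi$. Approximate $\Phi$ in $L^2$ by bounded, conditionally centered variables. Finally, let $Z$ minimize $f$ over the first $j$ points of a dense sequence in $\R^d$, and let $j\to\infty$.
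\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $A_T^\e=J_T^0$. By Theorem \ref{th1}, it suffices to prove, for $0<\e\le1$,
\begin{equation}\label{Bcont}
B_T^\e(v)\le B_T^0(v)+C(\e^{2/3}T+1).
\end{equation}
Freeze $\mu^v$, take a control $u$, and cut $[0,T]$ at the times $t_k=kR$, where $R=\e^{-2/3}$. Let $L_k$ be the expected integral of $l$ under $u$ over the $k$th interval.

On this interval, replace the path of $W$ up to $t_k$ by a deterministic path, both in $u$ and in its state, and keep the later increments. We obtain a control $u_k$, a state $\tilde X$, and an integral $\Xi_k$ of $l$ over the interval. By Fubini's theorem and Lemma \ref{mom}, the path can be chosen so that $\E[\Xi_k+|\tilde X(t_k)|^2]\le L_k+C$. Let $X$ be the state of the concatenation of the $u_k$.

Let $\QQ$ give $W$ a drift bounded by $\e$ and leave the jump rates unchanged. Its conditional density over one interval is within $C\e\sqrt R=C/R$ of $1$ in conditional $L^2$. The conditional $L^2$ norm of $\Xi_k$ is at most $C(R+|\tilde X(t_k)|)$. Both $\tilde X(t_k)$ and $\E[\Xi_k|\sF_{t_k}]$ are functions of $\alpha$, whose law is the same under $\QQ$ and $\PP$. Comparing $X$ with $\tilde X$ by \eqref{diss}, we get
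\[
\E^{\QQ}\int_{t_k}^{t_{k+1}\wedge T}l(X,\mu^v,u_k,\alpha)dt\le\E\,\Xi_k+C\,\E|\tilde X(t_k)|+C\le L_k+C.
\]
Sum over $k$ and apply Lemma \ref{basic} with $\tilde Z=\tilde K=0$. This proves \eqref{Bcont}.
\end{proof}

\section{Second-order expansion}

Assumptions 3--4 hold in this section. Functions such as $D,G,\zeta$ are evaluated along $(X(t),v(t),\alpha(t))$.

\subsection{Reduction to a problem with a barrier}

Given $v$, put $m(t)=\E[\varphi(X(t),\alpha(t))|\sF_t^\alpha]$, and let
\[
\mathcal R(m)=F(m)-F(m^*)-F'(m^*)(m-m^*)\ge0.
\]
In this section $(Y,Z,K)$ denotes a square integrable triple with
\begin{equation}\label{fw}
dY=-(l+g(Z))dt+ZdW+KdM,\qquad Y(T)\ge w(X(T),\alpha(T)).
\end{equation}
Adding $\E[\int_t^TF(m)ds|\sF_t^\alpha]$ to $Y$ does not change $Z$. So Lemma \ref{basic} gives
\begin{equation}\label{JY}
J_T(v)\le Y(0)+\E\int_0^TF(m)dt+O(1),
\end{equation}
with equality when $Y(T)=w(X(T),\alpha(T))$. Define
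\[
S=Y-\beta(T-t)-w(X,\alpha),\qquad r=Y-a(T-t)-w_{l^*}(X,\alpha).
\]

\begin{lemma}\label{red}
We have $S\ge0$. In particular $r(T)\ge-C$, and $r\ge-C$ on $[0,T]$ if $a=\beta$. Moreover
\begin{equation}\label{dr}
dr=(D-g(Z))dt+(Z-\zeta)dW+(\text{an integral against }dM),
\end{equation}
and $Y(0)+\E\int_0^TF(m)dt=\Lambda T+\cW+O(1)$, where
\begin{equation}\label{W}
\cW=(1-p)r(0)+p\,\E r(T)+\E\int_0^T\big(G+pg(Z)+\mathcal R(m)\big)dt.
\end{equation}
\end{lemma}

\begin{proof}
Apply the conditional form of Lemma \ref{basic}, taking for $(\tilde Z,\tilde K)$ the martingale integrands of $w(X,\alpha)$. By \eqref{selfish} this gives $S\ge0$. It\^o's formula gives \eqref{dr}, and also $\E\int_0^T(m-m^*)dt=\E\int_0^T\tilde D\,dt+O(1)$. Now use $F'(m^*)\tilde D=G+pD$, and compute $\E\int_0^TD\,dt$ from \eqref{dr}.
\end{proof}

Since $p<1$ forces $a=\beta$, the first two terms of \eqref{W} are bounded below. This proves \eqref{turnpike}, and it shows that $J_T^*=\Lambda T+\inf\cW+O(1)$.

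We next introduce a length scale and a clock. For a large constant $s_0$, let
\[
\ell(t)=\begin{cases}\vs\sqrt{s_0+T-t},&p=1,\\ \vs\sqrt{s_0+\min\{t,T-t\}},&p<1,\end{cases}\qquad d\tau=\frac{\vs^2}{\ell^2}dt.
\]
A \emph{layer} is a maximal interval on which $\ell$ is monotone. Set $\iota=1$ if $\ell$ increases there and $\iota=-1$ otherwise, so that $d\ell=\frac\iota2\ell\,d\tau$. Each layer has $\tau$-length $\log T+O(1)$.

Put $\mathcal D=(0,\infty)$ and $\cE=\cE(\vt)$ if $a=\beta$. Put $\mathcal D=\R$ and $\cE=\frac12$ if $a>\beta$. In both cases $\cE$ is the minimum of $\cH$ over the normalized functions in $H_0^1(\mathcal D)$; on $\R$ it is attained by a centered Gaussian. We then have
\begin{equation}\label{Theta}
\Theta=\sum_{\text{layers}}\Big(\frac{\cE}2-\frac\iota4\Big).
\end{equation}
For a given $\psi$ we write $\bar\xi=\int\xi\psi^2d\xi$.

\subsection{The upper bound}

Let $\cO$ be a bounded open interval with closure in $\mathcal D$. Let $\xi_0$ be its midpoint and $\delta=\delta(\xi)$ the distance to $\partial\cO$. Take a normalized $\psi$ that is smooth and positive on $\cO$, vanishes outside $\cO$, and is a multiple of $\delta^4$ near $\partial\cO$. The infimum of $\cH$ over such functions is $\cE$. Indeed, one can add a small multiple of such a function to a smooth, nonnegative, compactly supported approximation of the minimizer, and normalize.

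We construct $v$ and \eqref{fw} forward in time. The driver does not depend on $Y$, so at any time we may \emph{set aside} a positive amount: we subtract it from $Y$ and add it back at time $T$. Until then, $S$ and $r$ refer to the reduced $Y$. Put
\[
\xi=\frac{r-(a-\beta)s_0}{\ell},\qquad\text{so that}\qquad S=\ell\xi+(a-\beta)(s_0+T-t)+(w_{l^*}-w)(X,\alpha).
\]
For large $s_0$ we have $S\ge1$ whenever $\xi\in\cO$. We start from $\xi(0)=\xi_0$ in the first of the following two modes.

\medskip\noindent\emph{Normal mode.} Take $Z=0$, choose $K$ so that $r$ has no jumps, and let
\[
v=v^*+\frac{\Delta}{\chi}\,G_{vv}^{-1}D_v\big|_{v^*},\qquad\Delta=\frac{\vs^2}\ell\Big(\frac{\psi'}\psi(\xi)+\frac{\iota\xi}2\Big).
\]
This mode lasts until $\delta(\xi)=\ell^{-1/2}$, an event that we call a \emph{failure}. Before that $\Delta=O(\ell^{-1}\delta^{-1})=O(\ell^{-1/2})$, so $v\in V$ for large $s_0$. Taylor's formula and \eqref{dr} give
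\begin{equation}\label{taylor}
D=\frac{c_*}\chi\Delta+O(\Delta^2),\qquad G=\frac{c_*}{2\chi^2}\Delta^2+O(|\Delta|^3),\qquad d\xi=\frac D\ell dt-\frac{\iota\xi}2d\tau-\frac\zeta\ell dW.
\end{equation}
After a failure at the upper end of $\cO$, we set aside the amount that brings $\xi$ back to $\xi_0$ and continue. After a failure at the lower end we pass to the second mode.

\medskip\noindent\emph{Recovery mode.} Take $v=v^\circ$, write $\zeta^\circ=\sigma^\top\nabla w$, and let $Z=(1-\epsilon)\zeta^\circ$. Here $\epsilon=\rho S/(1+S)$, where $\rho\in(0,1)$ is a small constant. Choose $K$ so that $S$ has no jumps. By \eqref{selfish},
\begin{equation}\label{rec}
dS=\big(g(\zeta^\circ)-g((1-\epsilon)\zeta^\circ)\big)dt-\epsilon\zeta^\circ dW.
\end{equation}
The coefficients are Lipschitz in $S\ge0$ and vanish at $0$, so $S$ stays positive. As soon as $\xi\ge\xi_0$, we set aside the excess and return to the normal mode. We put $\Delta=0$ during recoveries.

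\medskip
In each mode the equations have locally Lipschitz coefficients and hence strong solutions. The next lemma shows that failures do not accumulate. Since $S(T)>0$ and $Z,K$ are bounded, \eqref{fw} holds.

Let $\cL h=\frac12h''+\frac{\psi'}\psi h'$. Let $h$ be either $U:=1/\psi$ or a function in $C_c^\infty(\cO)$. In both cases $h^{(j)}=O(\delta^{-4-j})$. Define
\[
h^\sharp=h(\xi)+\frac{\vs^2}{\ell^2}\Big[\frac1\chi\Big(\frac{\psi'}\psi+\frac{\iota\xi}2\Big)h'\,w_{c_*}(X,\alpha)+\frac{h''}{2\vs^2}\,w_{|\zeta^*|^2}(X,\alpha)\Big].
\]
In the normal mode, within a layer,
\begin{equation}\label{ptf}
h^\sharp-h=O(\ell^{-1}\delta^{-4}),\qquad dh^\sharp=\big(\cL h+O(\ell^{-1/2}\delta^{-6})\big)d\tau+d(\text{martingale}).
\end{equation}
Indeed, by \eqref{taylor} the main part of the $\tau$-drift of $h(\xi)$ is
\[
\frac{c_*}\chi\Big(\frac{\psi'}\psi+\frac{\iota\xi}2\Big)h'-\frac{\iota\xi}2h'+\frac{|\zeta^*|^2}{2\vs^2}h''.
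\]
The action of $\cA^*$ on the two correctors replaces $c_*$ by $\chi$ and $|\zeta^*|^2$ by $\vs^2$, which gives $\cL h$. All other terms in It\^o's formula are $O(\ell^{-1}\delta^{-7})d\tau$, and $\delta\ge\ell^{-1/2}$.

\begin{lemma}\label{fail}
For large $s_0$, $\E[\delta(\xi(t))^{-4};\ \text{normal mode}]\le C$ for all $t$. The expected sum of $\ell^2$ over the failures in an interval of $\tau$-length one is at most $C$. The total recovery time and the total amount set aside have expectations $O(1)$.
\end{lemma}

\begin{proof}
We have $\cL U=-\psi''/(2\psi^2)\le C-c\delta^{-6}$. By \eqref{ptf}, for large $s_0$, we have $\frac12U\le U^\sharp\le2U$ in the normal mode, and $U^\sharp$ has $\tau$-drift at most $C-cU^\sharp$. Put $U^\sharp=2U(\xi_0)$ during recoveries; the drift bound persists. Then $U^\sharp$ falls by at least $c\ell^2$ at a failure and does not rise when a recovery ends. It changes by a bounded factor when $\iota$ changes sign. Gronwall's lemma, applied first up to the $j$th failure, proves the first two assertions. Since $\ell$ varies geometrically in $\tau$, the expected sum of $\ell$ over all failures is $O(1)$.

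A failure at time $t_1$ leads us to set aside at most $C\ell(t_1)$. It remains to show that the recovery it may start has conditional mean duration at most $C\ell(t_1)$. Solve $\cA^{v^\circ}w_0=\bar g-g(\zeta^\circ)$. Here $\bar g>0$, because $\nabla w\not\equiv0$ and the invariant law has full support. By convexity the drift in \eqref{rec} is at least $\epsilon g(\zeta^\circ)$. Hence
\[
S+\log S+\rho w_0(X,\alpha)
\]
has drift at least $\rho\bar g-C\rho^2\ge\rho\bar g/2$, if $\rho$ is small. As $S(t_1)\ge1$, its increment up to any time $t$ of the recovery is at most
\[
2(S(t)-S(t_1))^++C\le C\ell(t_1)+C(t-t_1)s_0^{-1/2}.
\]
Optional stopping gives the claim for large $s_0$.
\end{proof}

For smooth $h$ and $t_1\le t$ we shall use Duhamel's formula
\begin{equation}\label{duh}
\E[h(X(t),\alpha(t))|\sF_{t_1}]=\cP_{t-t_1}h(X(t_1),\alpha(t_1))+\E\Big[\int_{t_1}^t(\cA^{v(s)}-\cA^*)\cP_{t-s}h\,ds\,\Big|\,\sF_{t_1}\Big].
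\end{equation}
Let $\omega(t)$ be the probability of being in recovery at time $t$. Then $\int_0^T\omega\,dt\le C$.

\begin{lemma}\label{law}
Let $t=t_T$ lie in a layer, at a $\tau$-distance from both of its ends that tends to infinity. Then $\omega(t)\to0$, and the law of $(\xi(t),X(t),\alpha(t))$ converges to the product of $\psi^2d\xi$ and the invariant law of $\cA^*$.
\end{lemma}

\begin{proof}
Fix $j\ge1$. Since $\int\omega\,dt\le C$, we can choose $t_1<t$, at a $\tau$-distance in $[j,j+1]$ from $t$, with $\omega(t_1)\to0$. On $[t_1,t]$ we have $\ell\to\infty$. By Lemma \ref{fail}, with probability tending to one the whole interval is spent in the normal mode without failure.

Consider $\xi$ on this interval in the clock $\tau$. The maximal inequality for $U^\sharp$ gives compact containment in $\cO$. The coefficients of $\xi$ are bounded on compact subsets of $\cO$, so its laws are tight. By \eqref{ptf}, every limit solves the martingale problem for $\cL$, with an initial law under which $U$ has mean at most $C$. The $\cL$-diffusion is nondegenerate, does not leave $\cO$, and has the invariant law $\psi^2d\xi$. It therefore converges to this law, uniformly for initial points in compact sets. Letting $j\to\infty$ identifies the limit law of $\xi(t)$.

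Finally, fix $s>0$. Then $\xi(t)-\xi(t-s)\to0$ in probability. By \eqref{duh}, $\E[h(X(t),\alpha(t))|\sF_{t-s}]=\langle h\rangle+O(e^{-cs})+o(1)$ in $L^1$. Letting $s\to\infty$ gives the product form.
\end{proof}

\begin{proposition}\label{upper}
$\limsup_{T\to\infty}(J_T^*-\Lambda T)/\log T\le\Theta\vs^2/\chi$.
\end{proposition}

\begin{proof}
By Lemma \ref{fail}, the terms $(1-p)r(0)$, $p\,\E r(T)$ and $\E\int pg(Z)dt$ in \eqref{W} are $O(1)$. So is the integral of $G$ over the recoveries. The same lemma bounds $\E|\ell\Delta|^4$, which gives uniform integrability. By \eqref{taylor} and Lemma \ref{law}, a layer contributes to $\E\int G\,dt$ the amount
\begin{equation}\label{costG}
\frac{\vs^2}{2\chi}\log T\int\Big(\frac{\psi'}\psi+\frac{\iota\xi}2\Big)^2\psi^2d\xi
=\frac{\vs^2}{2\chi}\Big(\int|\psi'|^2+\frac14\int\xi^2\psi^2-\frac\iota2\Big)\log T,
\end{equation}
up to $o(\log T)$.

If $F$ is affine, then $\mathcal R=0$ and $\vt=0$. Otherwise $I=1$ and $m(t)=\E\varphi(X(t))$. In the normal mode,
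\[
(\cA^v-\cA^*)h=\Delta\,\mathcal Bh+O(\Delta^2\|\nabla h\|_{C^1}),\qquad\mathcal Bh:=\chi^{-1}\big(G_{vv}^{-1}D_v\big)\cdot\partial_v\cA^vh\,\big|_{v^*}.
\]
Thus \eqref{duh} gives $m-m^*=m_1+m_2$, where
\begin{align*}
m_1(t)&=\int_0^t\E\big[\Delta(t-s)\,\mathcal B\cP_s\varphi(X(t-s))\big]ds,\\
|m_2(t)|&\le Ce^{-ct}+C\int_0^te^{-cs}(\omega+\ell^{-2})(t-s)\,ds.
\end{align*}
We have $\int_0^Tm_2^2dt\le C$. The product $\ell m_1$ is bounded, since $\ell(t)/\ell(t-s)\le\sqrt{1+s}$. For $t$ as in Lemma \ref{law}, dominated convergence and \eqref{prop} give
\[
\ell(t)m_1(t)\to\frac{\iota\vs^2\bar\xi}2\int_0^\infty\langle\mathcal B\cP_s\varphi\rangle ds=\frac{\iota\vs^2\bar\xi}2\langle\mathcal Bw_\varphi\rangle=\frac{\iota\vs^2\bar\xi}2\cdot\frac p{F'(m^*)}.
\]
Also $\mathcal R(m)\le\mathcal R(m^*+m_1)+C(|m_1m_2|+m_2^2)$. So a layer contributes to $\int\mathcal R(m)dt$ at most
\begin{equation}\label{costR}
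\frac{\vs^2}{\chi}\cdot\frac{\vt\bar\xi^2}8\log T+o(\log T).
\end{equation}
The sum of \eqref{costG} and \eqref{costR} is $\frac{\vs^2}\chi\big(\frac12\cH(\psi)-\frac\iota4\big)\log T+o(\log T)$. Sum over the layers, minimize over $\psi$, and use \eqref{Theta}.
\end{proof}

\subsection{The lower bound}

We pair $r$ with a bounded submartingale, which acts as a Lagrange multiplier for the barrier. It is built from the minimizer of $\cH$. The following lemma is proved in the Appendix.

\begin{lemma}\label{ground}
There is a normalized minimizer $\psi>0$ of $\cH$ in $H_0^1(\mathcal D)$. Put $\gamma=\vt\bar\xi$. For a layer with sign $\iota$, let
\[
\eta_\iota(\xi)=-\frac{\psi'}\psi(\xi)-\frac{\iota(\xi+\gamma)}2.
\]
Then $\eta_\iota'>0$ and $(\eta_\iota'\psi^2)'=\iota\eta_\iota\psi^2$, and
\begin{equation}\label{gain}
\int_{\mathcal D}\Big[\eta_\iota'-\frac12\Big(\eta_\iota+\frac{\iota\gamma}2\Big)^2\Big]\psi^2d\xi-\frac{\vt\bar\xi^2}8=\frac\cE2-\frac\iota4.
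\end{equation}
The range of $\eta_{-1}$ is $\R$, and $\eta_1<0$. As $\xi\to\infty$, the functions $\eta_\iota'$, $|\eta_\iota|$ and $1/|\eta_\iota|$ are $O(\xi)$, and $\psi$ decays faster than any power.
\end{lemma}

\begin{proposition}\label{lower}
$\liminf_{T\to\infty}(J_T^*-\Lambda T)/\log T\ge\Theta\vs^2/\chi$.
\end{proposition}

\begin{proof}
Take $v$ with $J_T(v)\le J_T^*+1$, and let $Y$ solve \eqref{fw} with equality at $T$. By Proposition \ref{upper} and Lemma \ref{red},
\begin{equation}\label{Gsmall}
\E\int_0^TG\,dt\le C\log T.
\end{equation}

\emph{Step 1: the multiplier.} Suppose first that $a=\beta$. Fix a large compact interval $[\xi_1,\xi_2]\subset\mathcal D$. For each layer, define $q$ on $[e_1,e_2]:=\eta_\iota([\xi_1,\xi_2])$ by $q(\eta_\iota(\xi))=\eta_\iota'(\xi)$. Let $q$ decrease linearly to zero on a collar $[e_2,e_3]$, where $e_3=e_2+|e_2|/2$. Note that $\iota\eta<0$ for $\eta$ in the collar. Solve
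\[
d\eta=\frac{\iota\eta}2d\tau-q(\eta)\frac\zeta\ell dW+dL,
\]
where the nondecreasing process $L$ reflects $\eta$ at $e_1$. Then $\eta$ stays in $[e_1,e_3]$. Start from $e_1$ if $\iota=1$ and from $0$ if $\iota=-1$. When there are two layers, $\eta$ jumps upward at $T/2$, and we include this jump in $L$.

If $a>\beta$, then $\eta_{-1}(\xi)=\xi$. In this case we put a collar at each end and take $L=0$.

Define
\[
P=\frac{\vs^2\eta}{\chi\ell},\qquad Q=\frac{\vs^2q(\eta)}{\chi\ell^2},\qquad\pi=\frac{\vs^2\iota\gamma}{2\chi\ell}.
\]
Then $dP=-Q\zeta\,dW+\frac{\vs^2}{\chi\ell}dL$. Since $P$ is bounded, $\E\int\ell^{-1}dL=O(1)$.

Fix $\e\in(0,\frac12)$ and take $s_0$ large, so that $P,Q,\pi$ are uniformly small. Below, $O(1)$ may depend on $s_0$, while $C$ depends on neither $\e$ nor $s_0$.

\emph{Step 2: duality.} Apply It\^o's formula to $Pr$. If $L\not\equiv0$, then $a=\beta$ and $r\ge-C$. Hence
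\[
\E[P(T)r(T)]-P(0)r(0)\ge\E\int_0^T\big[P(D-g(Z))+Q(|\zeta|^2-\zeta\cdot Z)\big]dt-O(1).
\]
We may assume $|P|\le p/2$. Also $P(0)=0$ if $p=1$, and $|P(0)|\le1-p$ otherwise. By Lemma \ref{red}, the left side is therefore at most $(1-p)r(0)+p\,\E r(T)+O(1)$.

Convexity gives $g(z)\ge c_\e(|z|-\e)^+$ with $c_\e>0$. So $\frac p2g(Z)-Q\zeta\cdot Z\ge-C\e Q$ for large $s_0$. We obtain
\begin{equation}\label{dual1}
\cW\ge\E\int_0^T\big[G+PD+Q|\zeta|^2+\mathcal R(m)\big]dt-C\e\log T-O(1).
\end{equation}

We next linearize $\mathcal R$. If $\gamma=0$, we use $\mathcal R\ge0$. Otherwise $F''(m^*)>0$. Then, with $\tilde\pi=F'(m^*)\pi/p$ and $s_0$ large,
\[
\mathcal R(m)\ge\tilde\pi(m-m^*)-\frac{(1+\e)\tilde\pi^2}{2F''(m^*)},\qquad\frac{\tilde\pi^2}{2F''(m^*)}dt=\frac{\vs^2}\chi\cdot\frac{\vt\bar\xi^2}8d\tau.
\]
The function $\tilde\pi$ is deterministic and its total variation is $O(1)$. It\^o's formula for $\tilde\pi w_\varphi$ gives
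\[
\E\int_0^T\tilde\pi(m-m^*)dt=\E\int_0^T\tilde\pi\tilde D\,dt+O(1)=\E\int_0^T\pi\Big(D+\frac Gp\Big)dt+O(1).
\]
For large $s_0$ we have $|\pi|\le\e p$ and
\[
(1-\e)G+(P+\pi)D\ge-\Big(\frac{c_*}2+C\e\Big)(P+\pi)^2.
\]
Indeed, by \eqref{gap} the left side can be negative only if $|v-v^*|\le C|P+\pi|$, and then Taylor's formula applies. Thus \eqref{dual1} becomes
\begin{equation}\label{dual2}
\cW\ge\frac{\vs^2}\chi\E\int_0^T\Big[q(\eta)\frac{|\zeta|^2}{\vs^2}-\frac{c_*}{2\chi}\Big(\eta+\frac{\iota\gamma}2\Big)^2-\frac{\vt\bar\xi^2}8\Big]d\tau-C\e\log T-O(1).
\end{equation}

\emph{Step 3: averaging.} By \eqref{Gsmall} and the Cauchy--Schwarz inequality,
\[
\E\int_0^T|v-v^*|\,d\tau=O(\sqrt{\log T}).
\]
So we may replace $\zeta$ by $\zeta^*$ in \eqref{dual2}. Let $h\in C^2$, let $\phi(x,i)$ be smooth, and apply It\^o's formula to $\ell^{-2}h(\eta)w_\phi(X,\alpha)$ on a layer. We have $\cA^vw_\phi=\langle\phi\rangle-\phi+O(|v-v^*|)$, and the other finite variation terms are $O(\ell^{-3})dt+O(\ell^{-2})dL$. Therefore
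\begin{equation}\label{avg}
\E\int_{\text{layer}}h(\eta)\big(\phi(X,\alpha)-\langle\phi\rangle\big)d\tau=o(\log T).
\end{equation}
By uniform approximation this holds for every continuous $h$.

Let $\nu$ be a limit point of the measures $\frac1{\log T}\E\int_{\text{layer}}\one_{\{\eta\in\cdot\}}d\tau$. It is a probability measure. By \eqref{avg}, along the corresponding subsequence, the part of the expectation in \eqref{dual2} that comes from this layer, divided by $\log T$, tends to
\begin{equation}\label{dual3}
\int\Big[q(\eta)-\frac12\Big(\eta+\frac{\iota\gamma}2\Big)^2\Big]\nu(d\eta)-\frac{\vt\bar\xi^2}8.
\end{equation}

\emph{Step 4: identification of $\nu$.} Let $a=\beta$. It\^o's formula for $h(\eta)$ and \eqref{avg} give
\[
\int(\iota\eta h'+q^2h'')\,d\nu=0\qquad\text{for all }h\in C^2\text{ with }h'(e_1)=0.
\]
Taking $h''$ concentrated near $e_1$ shows that $\nu$ has no atom there. On $(e_1,\infty)$ we get $(q^2\nu)'=\iota\eta\nu$ in the sense of distributions. Hence $q^2\nu$ is a multiple of $\exp\int\iota\eta q^{-2}d\eta$ on $(e_1,e_3)$. This function tends to zero at $e_3$, so $\nu$ has no atom at $e_3$ either.

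By Lemma \ref{ground}, the image of $\psi^2d\xi$ under $\eta_\iota$ solves the same equation on $[e_1,e_2]$. So on this interval $\nu$ is a constant $N_0$ times that image. Integrating the equation over the collar gives
\[
\nu([e_2,e_3])\le2N_0\,\frac{\eta_\iota'\psi^2}{|\eta_\iota|}(\xi_2).
\]
This decays faster than any power of $\xi_2$. So, as $[\xi_1,\xi_2]$ exhausts $\mathcal D$, we have $N_0\to1$, and \eqref{dual3} tends to the left side of \eqref{gain}. If $a>\beta$, the argument for the collar applies at both ends and gives the same conclusion.

Let $T\to\infty$, then $\e\to0$, and then $[\xi_1,\xi_2]\uparrow\mathcal D$. The claim follows from \eqref{gain} and \eqref{Theta}.
\end{proof}

Lemma \ref{red} and Propositions \ref{upper} and \ref{lower} prove Theorem \ref{th2}.

\section{Linear-quadratic case}

Let $n=d=1$, $\hat X(t)=\E[X(t)|\sF_t^\alpha]$, and
\[
dX=(v-X)dt+\sigma(\alpha)dW,\qquad f=x+\tfrac12v^2+e\hat x+\kappa|z|.
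\]
Here $e>0$ and $\sigma(i)>0$. Let $\bar\sigma$ be the stationary mean of $\sigma(\alpha)$. Take $V=[-v_0,v_0]$ with $v_0>1+\max\{e,\sqrt{2\kappa\bar\sigma}\}$. Assumptions 1--2 hold with $\kappa_1=\kappa_2=0$.

\begin{theorem}
In this model,
\[
\Lambda=-\frac{(1+e)^2}2+\frac12\Big[\big(\sqrt{2\kappa\bar\sigma}-e\big)^+\Big]^2.
\]
\end{theorem}

\begin{proof}
We have $\E\int_0^TX\,dt=\E\int_0^Tv\,dt+O(1)$. Theorem \ref{th1}, and Lemma \ref{basic} with $\tilde Z=\sigma(\alpha(t-))$ and $\tilde K=0$, give
\[
A_T(v)=\E\int_0^T\big((1+e)v+\tfrac12v^2\big)dt+O(1),\qquad B_T(v)=\big(\kappa\bar\sigma-\tfrac12\big)T+e\,\E\int_0^Tv\,dt+O(1).
\]
So $\Lambda$ is the maximum over $p\in[0,1]$ of the concave function
\[
\min_{v\in V}\big\{(p+e)v+\tfrac p2v^2\big\}+(1-p)\big(\kappa\bar\sigma-\tfrac12\big).
\]
The maximum is attained at $p=\min\{1,e/\sqrt{2\kappa\bar\sigma}\}$, where the minimizer is $v=-1-e/p$. Substitution gives the formula.
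\end{proof}

Without interaction, ambiguity adds $\kappa\bar\sigma$ to the cost per unit time. With interaction it adds nothing until $2\kappa\bar\sigma$ exceeds $e^2$.

\begin{remark}\label{rem:mp}
The last step in the proof of Theorem 2.5 of the arXiv version of \cite{HWX} divides by $\Gamma$. This is not valid in general. Take one regime, $V=\{0,1\}$, $dX=v\,dt$, $X(0)=0$, $f=\hat x+z-v$, and zero terminal cost. With $\Gamma(t)=e^{W(t)-t/2}$,
\[
J_T(v)=\E\int_0^T\big(T-t-\Gamma(t)\big)v(t)dt.
\]
So the optimal control is $\bar v=\one_{\{\Gamma>T-t\}}$. The inequality of that theorem reads $(T-t)(v-\E\bar v)\ge v-\bar v$, and it fails for $v=0$ on $\{\bar v=0\}$. We use no result of \cite{HWX}.
\end{remark}

\section{Application to feedback controls}

Call an admissible control a \emph{feedback control} if $v(t)=\Psi(t,X(t),\alpha(\cdot\wedge t))$ for a Borel map $\Psi$, which may depend on $T$. Since $\mu^v$ is $\mathbb F^\alpha$-adapted, this class contains all closed-loop rules in $(t,X(t),\mu^v(t),\alpha(t-))$. In particular it contains the rules that motivate the model in \cite{HWX}.

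\begin{theorem}\label{th3}
Let Assumptions 3--4 hold, and let $\sigma$ be independent of $v$. There is $c>0$ such that, for large $T$, every feedback control satisfies $J_T(v)\ge J_T^*+cT$.
\end{theorem}

\begin{proof}
Otherwise there are horizons $T\to\infty$ and feedback controls with $J_T(v)=\Lambda T+o(T)$. By \eqref{turnpike}, $\E\int_0^T|v-v^*|dt=o(T)$. Let $Y$ solve \eqref{fw} with equality at $T$. By \eqref{JY} and the convexity of $F$,
\[
J_T(v)\ge\Lambda T+r(0)+F'(m^*)\,\E\int_0^T\tilde D\,dt-C=\Lambda T+r(0)-o(T).
\]
Choose a Borel map $\theta(x,i)\in\partial g(\zeta(x,i))$, and let $\QQ$ give $W$ the drift $\theta(X,\alpha)$. The law of $\alpha$ is unchanged. As $g(Z)\ge g(\zeta)+\theta\cdot(Z-\zeta)$, equation \eqref{dr} yields
\[
r(0)\ge\E^{\QQ}\int_0^T\big(g(\zeta)-D\big)dt-C.
\]

Condition on $\alpha$ and let $t\ge1$. By Aronson's bounds \cite{Aro}, the diffusion on $\mathbb T^n$ without drift has a transition density over $[t-1,t]$ that lies between two positive constants. Under $\PP$ and under $\QQ$ the drift of $X$ is bounded. Girsanov's theorem and the Cauchy--Schwarz inequality show that, under either measure, the conditional probability of $\{X(t)\in E\}$ lies between $c|E|^2$ and $C|E|^{1/2}$.

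It follows first that $\E^{\QQ}g(\zeta(X(t),\alpha(t)))\ge c$, because $\zeta\not\equiv0$. It follows also that
\[
\QQ(X(t)\in E\,|\,\alpha)\le C\,\PP(X(t)\in E\,|\,\alpha)^{1/4}.
\]
Apply this to the sets $E=\{x:|\Psi(t,x,\alpha(\cdot\wedge t))-v^*(x,\alpha(t))|>\e\}$. We get $\E^{\QQ}\int_0^T|D|dt=o(T)$. Hence $r(0)\ge cT-o(T)$, a contradiction.
\end{proof}

\section{Concluding remarks}

i) The controls of Section 4 carry one real variable of memory, the promised cost $Y$, together with the current mode. By Theorem \ref{th3}, some memory is necessary when the diffusion is uncontrolled. When $p<1$, the turnpike $v^*$ gives the agent's own cost the weight $p$, although the adjoint $\Gamma$ has mean one.

ii) The curvature of $F$ enters the logarithmic term only when the barrier is active. In that case the construction makes the whole population drift away from the barrier at a speed of order $t^{-1/2}$, or toward it at a speed of order $(T-t)^{-1/2}$. The mean field responds at the same order, and the square of this response integrates to a multiple of $\log T$.

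iii) We have not treated drivers that depend on $Y$. Theorem \ref{th2} does not cover the weight $p=0$, interaction in the dynamics, or a nonlinear $F$ together with several regimes. In the last case one should expect the turnpike itself to depend on the history of $\alpha$.

\section{Appendix}

\subsection{A basic estimate for BSDEs}

The next lemma is the usual linearization argument; compare \cite{Royer}. We suppress the arguments $(X,\mu,v,\alpha)$ of $f$.

\begin{lemma}\label{basic}
Let $f$ satisfy Assumption 2, and let $(Y,Z,K)$ solve \eqref{bsde} with terminal value $\Phi\in L^2$. For square integrable predictable $\tilde Z,\tilde K$, put
\[
\Xi_t=\Phi+\int_t^Tf(\tilde Z,\tilde K)ds-\int_t^T\tilde ZdW-\int_t^T\tilde KdM.
\]
Then there are $\QQ_1,\QQ_2\in\cQ$ with $\E^{\QQ_1}[\Xi_t|\sF_t]\le Y(t)\le\E^{\QQ_2}[\Xi_t|\sF_t]$.
\end{lemma}

\begin{proof}
Let $\theta=\kappa(Z-\tilde Z)/|Z-\tilde Z|$, with $\theta=0$ where $Z=\tilde Z$. Multiply the rate of jumps into $j$ by $1+\kappa_1$ where $K_j\ge\tilde K_j$, and by $1-\kappa_2$ elsewhere. This defines $\QQ_2\in\cQ$. Let $W^2,M^2$ be the processes $W,M$ compensated under $\QQ_2$. Assumption 2 gives
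\[
Y(t)\le\Xi_t-\int_t^T(Z-\tilde Z)dW^2-\int_t^T(K-\tilde K)dM^2.
\]
The density of $\QQ_2$ has moments of all orders, so the two integrals are $\QQ_2$-martingales. This proves the upper bound. For the lower bound, exchange $(Z,K)$ and $(\tilde Z,\tilde K)$.
\end{proof}

\subsection{Proof of Lemma \ref{ground}}

If $\mathcal D=\R$, then $\psi^2$ is the standard normal density, $\gamma=0$, $\iota=-1$ and $\eta_{-1}(\xi)=\xi$. All assertions are immediate.

Let $\mathcal D=(0,\infty)$. A nonnegative minimizer exists by the direct method, since the weight $\xi^2$ gives compactness. With $y=\xi+\gamma$, the Euler--Lagrange equation is
\[
-\psi''+\tfrac14y^2\psi=E\psi,\qquad E\ge\tfrac32.
\]
Hence $\psi>0$ on $\mathcal D$ and $\psi'(0)>0$. For large $\xi$ the function $\psi$ is convex, so it decreases and $\psi,\psi'\to0$.

Put $N=\psi'/\psi+y/2$, so that $\eta_1=-N$ and $\eta_{-1}=y-N$. A computation gives
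\begin{equation}\label{ric}
N'=-N^2+yN-E+\tfrac12,\qquad N''=(y-2N)N'+N.
\end{equation}
It also gives $(N\psi e^{-y^2/4})'=-(E-\frac12)\psi e^{-y^2/4}$. Integrating this up to infinity, we find
\[
N(\xi)=\big(E-\tfrac12\big)\int_0^\infty\frac{\psi(\xi+s)}{\psi(\xi)}e^{-sy/2-s^2/4}ds>0.
\]
For large $\xi$ the ratio in the integrand is at most $1$. It is at least $e^{-sy/2-s^2/4}$, because $N>0$. So $c/y\le N\le C/y$ for large $\xi$. In particular, $N'$ is bounded at infinity and $\psi$ has Gaussian decay.

If $N'\ge0$ at some point, the second equation in \eqref{ric} shows that $N'>0$ from there on. This contradicts $0<N\to0$. Thus $N'<0$, and both functions $\eta_\iota$ have positive derivative. As $N(0+)=\infty$, the statements on their ranges follow. The identity $(\eta_\iota'\psi^2)'=\iota\eta_\iota\psi^2$ also follows from \eqref{ric}.

It remains to prove \eqref{gain}. Let $I_0=\int|\psi'|^2$. Minimality under the dilations $s^{1/2}\psi(s\,\cdot)$ gives
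\[
I_0=\frac14\int\xi^2\psi^2+\frac\vt4\bar\xi^2,\qquad\text{hence}\qquad\cE=2I_0.
\]
Integration by parts gives
\[
\int\eta_\iota'\psi^2=2I_0-\frac\iota2,\qquad\int\Big(\eta_\iota+\frac{\iota\gamma}2\Big)^2\psi^2=I_0+\frac14\int\xi^2\psi^2-\frac\iota2.
\]
So the left side of \eqref{gain} equals $I_0-\iota/4$, as claimed. \qed

\subsection{An example for Assumption 4}\label{sec:ex}

Take $n=d=I=1$, $b=v$, $\sigma=1$, $\varphi=\cos2\pi x$, $l=\frac12v^2+\varphi$, and $g=\kappa|z|$ with $0<\kappa\le1$. Let $V$ be a large symmetric interval. Fix $p\in(0,1]$ and a small $\e>0$. Let $h>0$ be the periodic ground state of $-\frac12\partial_x^2+(1+\e/p)\varphi$, and put $v^*=h'/h$. Take any convex $C^2$ function $F$ with $F'(m^*)=\e$. The value $F''(m^*)\ge0$, and hence $\vt$, is arbitrary.

The Hopf--Cole transformation gives $G=\frac p2(v-v^*)^2$. By \eqref{prop}, $D_v=\e w_\varphi'/p\not\equiv0$ at $v^*$, so $\chi>0$. By symmetry $v^*$ vanishes at $0$ and at $\frac12$. So $l^*$ is not constant and $\vs>0$.

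Equation \eqref{selfish} becomes
\[
\tfrac12w''-\tfrac12|w'|^2+\kappa|w'|+\varphi=\beta(\kappa).
\]
This standard ergodic equation has a nonconstant periodic $C^2$ solution, with $w'$ bounded uniformly in $\kappa\le1$, and $v^\circ=-w'$. The function $\beta$ is continuous by comparison. The number $\beta(0)$ is the least long-run average of $l$, while $\beta(1)$ is an average of $l+|w'|$. Hence $\beta(1)>\beta(0)$.

We have $a>\beta(0)$, since $v^*$ is not the optimal feedback for $l$, and $a\to\beta(0)$ as $\e\to0$. So for small $\e$ there is $\kappa\in(0,1)$ with $\beta(\kappa)=a$. This gives the second case of Theorem \ref{th2} if $p=1$, and the third if $p<1$. Taking $p=1$ and $\kappa$ close to zero gives the first.

\end{document}
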